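\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\begin{document}

\title{\textsc{How Long Does Level-$k$ Thinking Last?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the strong level-$k$ thinking of Schipper and Zhou (2024), players revise their view of opponents' levels as a game unfolds. We ask how much of a player's own depth survives this process. Cut a play of any finite game with perfect recall into segments that begin at roots of subgames. Whatever the first-level beliefs, a strong level-$k$ player acts like a level-1 or level-2 player of the current subgame in all but at most $\lfloor (k-1)/2\rfloor$ segments. This bound is sharp. The remaining results concern finitely repeated generic games with observed actions and i.i.d.\ full-support level-0 play. If no level exceeds $k$, then in all but at most $k-1$ periods everybody takes her level-1 action, except possibly one player who takes her level-2 action. If two players of different levels between 2 and $k$ do not discount and strictly disagree about who should be that player, the deeper one gets her way in all but $O(k)$ periods. For Bayesian cognitive hierarchies with independent priors and fixed tie-breaking, we characterize the action profiles that can persist. When two discounting players in such a hierarchy tremble with probability $\varepsilon$, all other profiles have expected long-run frequency $O(1/\ln(1/\varepsilon))$, and this rate cannot be improved.\newline
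\newline
\noindent \textbf{JEL-Classification:} C72, C73, D83.
\end{abstract}

\newpage

\section{Introduction}

Poe (1844) tells of a schoolboy who excelled at ``even and odd'', a version of matching pennies played round after round:

\begin{quote}
``The boy to whom I allude won all the marbles of the school. Of course he had some principle of guessing; and this lay in mere observation and admeasurement of the astuteness of his opponents.''
\end{quote}

The level-$k$ and cognitive hierarchy models (Nagel, 1995, Stahl and Wilson, 1995, Camerer, Ho, and Chong, 2004) supply a scale of astuteness. The strong level-$k$ thinking of Schipper and Zhou (2024) adds the measuring. Following the best rationalization principle of Battigalli (1996), a player attributes to her opponents the highest level below her own that fits what she has seen. If no level fits, she returns to her first-level belief, that is, she treats them as level 0.

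Each player in this model is also being measured by the opponents she imagines, and this affects her own depth. A level-3 player best responds to an opponent who takes her for level 1. Once she has made a move that level 1 would not make, nobody can take her for level 1 again. How often, then, can a player of level $k$ act on her depth?

We show that the answer does not depend on the length of the game. In any finite game with perfect recall, cut a play into segments that begin at roots of subgames. A strong level-$k$ player departs from both level-1 and level-2 behavior in at most $\lfloor (k-1)/2\rfloor$ segments (Proposition~\ref{budget}). Each departure uses up two levels, and they are not recovered.

We draw the consequences for finitely repeated games with observed actions, generic stage payoffs, and i.i.d.\ full-support level-0 play. With $n$ players of levels at most $k$, play lies in a set of at most $n+1$ action profiles in all but at most $k-1$ periods (Proposition~\ref{repeated}). This set depends neither on the levels nor on patience, and it need not contain an equilibrium. In Example~\ref{sharp}, two level-101 players coordinate for fifty periods on the strict equilibrium that gives both their highest payoff, and then abandon it for good. Depth still matters in an ordinal way. Suppose that two players of different levels, both at least 2, do not discount and rank the two asymmetric profiles of the set in strictly opposite ways. Then the deeper player obtains the one she prefers in all but boundedly many periods (Proposition~\ref{deeper}).

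One might suspect that this loss of depth is caused by point beliefs about levels, or by the refutation of a level through a single move. We therefore also study Bayesian cognitive hierarchies with independent priors and fixed tie-breaking. There the profiles that can persist are those supported by an acyclic pattern of attention among the players (Proposition~\ref{hierarchy}). With two players they are the same as under strong level-$k$ thinking. If the two discount and tremble with probability $\varepsilon$, other profiles can recur, but their worst-case long-run frequency is of order $1/\ln(1/\varepsilon)$ (Proposition~\ref{trembles}).

Our starting point is Schipper and Zhou (2024). They note that attributed levels fall during play and that a player may imitate a lower level. Lin and Palfrey (2024) prove that beliefs over levels have shrinking supports in their dynamic cognitive hierarchy model, and Lin (2022) extends this to multi-stage games of incomplete information. These results describe what a player believes about others. To our knowledge, neither a bound on her own deep behavior nor a description of long-run play has been given for either model. Gill and Rosokha (2026) estimate levels 1 and 2 over strategies of the repeated prisoner's dilemma. Ho and Su (2013) let levels change between repetitions. Nax and Newton (2022) find that long-run selection is independent of depth in an evolutionary model, where the mechanism is risk dominance.

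Some of our arguments have familiar ancestors. Public elimination of types from the bottom up drives the dirty faces puzzle (Littlewood, 1953). Imitation of a simple type comes from the theory of reputation (Kreps and Wilson, 1982, Milgrom and Roberts, 1982, Fudenberg and Levine, 1989), with level 1 in the role of the commitment type. The lower bound in Proposition~\ref{trembles} uses the entropy method of Gossner (2011).

Section~\ref{general} treats general games, Section~\ref{rep} repeated games, and Section~\ref{CH} cognitive hierarchies. Section~\ref{closing} concludes. The appendix contains the proofs.

\section{Strong Level-$k$ Thinking in Subgames}\label{general}

Let $\Gamma$ be a finite game in extensive form with perfect recall and players $N=\{1,\dots,n\}$, $n\ge2$. Imperfect information and simultaneous moves are allowed. Nature, if present, is a player with constant utility. Write $S_i$ for the set of pure strategies of player $i$. A strategy \emph{reaches} a history if it prescribes all of its owner's actions along that history. A profile of strategies reaches a history if each component does. An information set is reached if one of its histories is.

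A \emph{belief system} $\bar\beta_i$ assigns to each information set $I$ of player $i$ a probability measure on the profiles in $S_{-i}$ that reach $I$. Later beliefs are obtained from earlier ones by conditioning whenever possible. A strategy is \emph{rational} for $\bar\beta_i$ if, at each $I$ that it reaches, it maximizes expected utility under $\bar\beta_i(I)$ among the strategies that reach $I$. Fix any profile $\bar\beta^1$ of first-level belief systems, which we call the \emph{anchor}.

\begin{defin}[Strong Level-$k$ Thinking; Schipper and Zhou, 2024]\label{strong}
For $k=1,2,\dots$, let $\bar L_i^k$ be the set of strategies that are rational for some belief system $\bar\beta_i$ with the following property at every information set $I$ of player $i$. If a profile in $\bar L_{-i}^\ell$ reaches $I$ for some $1\le \ell<k$, then $\bar\beta_i(I)$ is concentrated on $\bar L^\ell_{-i}$ for the largest such $\ell$. Otherwise, $\bar\beta_i(I)=\bar\beta_i^1(I)$.
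\end{defin}

These sets are nonempty.\footnote{In the first case, take the uniform distribution on the profiles in $\bar L_{-i}^\ell$ that reach $I$. This defines a belief system, and every belief system has a rational strategy.} We keep track of two numbers at each history.

\begin{defin}[Revealed and Attributed Levels]
The \emph{revealed level} $m_i(h)$ is the least $\ell\ge1$ such that some strategy in $\bar L_i^\ell$ reaches $h$, or $\infty$ if there is none. The \emph{attributed level} $\lambda_i(k,h)$ is the largest $\ell$ with $1\le\ell<k$ such that some profile in $\bar L_{-i}^\ell$ reaches $h$, or $0$ if there is none.
\end{defin}

The revealed level starts at 1 and never falls along a play. It never exceeds the player's true level. Moreover,
\begin{equation}\label{zero}
\lambda_j(\ell,h)=0\quad\text{whenever } j\ne i \text{ and } \ell\le m_i(h).
\end{equation}
Indeed, such an opponent cannot explain $i$'s moves by any level below his own.

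A nonterminal history $h$ is the root of a subgame $\Gamma_h$ if every information set that contains $h$ or a successor of $h$ contains only such histories. Write $s_i|_h$ for the restriction of $s_i$ to $\Gamma_h$. The marginals of the anchor on restricted strategies form an anchor for $\Gamma_h$. Let $\bar L_i^k(\Gamma_h)$ be the result of applying Definition~\ref{strong} afresh to $\Gamma_h$ with this anchor.

\begin{lem}\label{restart}
Let $h$ be the root of a subgame, and let $s_i\in\bar L_i^k$ reach $h$.
\begin{itemize}
\item[(a)] If $\lambda_i(k,h)=0$, then $s_i|_h\in\bar L_i^1(\Gamma_h)$. Moreover, every member of $\bar L_i^1(\Gamma_h)$ is then the restriction of a strategy in $\bar L_i^k$ that reaches $h$.
\item[(b)] If $1\le\lambda_i(k,h)\le m_i(h)$, then $s_i|_h\in\bar L_i^2(\Gamma_h)$.
\end{itemize}
\end{lem}

In case (b), player $i$ may well believe that her opponents have a high level. But she also believes that they can no longer explain her behavior, so she expects level-1 play from them.

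Now let $h_0,h_1,\dots,h_T$ be histories, each preceding the next, where $h_0,\dots,h_{T-1}$ are roots of subgames. Call the segment from $h_{t-1}$ to $h_t$ \emph{deep} for player $i$ if no strategy in $\bar L_i^1(\Gamma_{h_{t-1}})\cup\bar L_i^2(\Gamma_{h_{t-1}})$ reaches $h_t$.

\begin{prop}\label{budget}
For any finite game with perfect recall and any anchor, if a strategy in $\bar L_i^k$ reaches $h_T$, then at most $\lfloor(k-1)/2\rfloor$ segments are deep for player $i$. For every $k$, the bound is attained in a two-player game with the uniform anchor.
\end{prop}

The proof shows that every deep segment raises the revealed level by at least two.

We add three comments. First, the opponents' actual behavior is unrestricted, and ties are allowed. Second, in a game with perfect information or observed actions every nonterminal history is the root of a subgame, so the bound counts single moves. In a game with few subgames it says correspondingly little. Third, the result gives an identification bound: a subject observed in $d$ deep segments must have level at least $2d+1$.

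\section{Strong Level-$k$ Thinking in Repeated Games}\label{rep}

From now on, a finite stage game $\langle N,(A_i),(u_i)\rangle$ with $|A_i|\ge2$ is played for $T$ periods. Actions are observed after each period. Payoffs are summed with discount factor $\delta$, where $\delta\in(0,1]$ in this section. According to the anchor, each player $j$ draws her action from a full-support distribution $\alpha_j$, independently across players and histories. The uniform anchor is the case of uniform $\alpha_j$.

We assume that the stage game is \emph{generic} in the following sense: a player's best response is unique whenever each opponent $j$ plays either $\alpha_j$ or a pure action. Let $a_i^1$ be the best response to $\alpha_{-i}$, and let $a_i^2$ be the best response to $a^1_{-i}$.

In any subgame, a strong level-1 strategy plays $a_i^1$ forever, whatever the others do. We call this behavior \emph{naive}. A strong level-2 strategy plays $a_i^2$ as long as the opponents have played $a_{-i}^1$ in the subgame, and $a_i^1$ forever afterwards. We call this behavior a \emph{trigger}. Lemma~\ref{restart} thus says that a strategy in $\bar L_i^k$ that reaches $h$ is
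\begin{equation}\label{rule}
\begin{array}{ll}
\text{naive from } h \text{ on} & \text{if } \lambda_i(k,h)=0,\\
\text{a trigger from } h \text{ on} & \text{if } 1\le\lambda_i(k,h)\le m_i(h).
\end{array}
\end{equation}

\subsection{Strong versus Backward Level-$k$ Thinking in the Long Run}

The backward level-$k$ thinker of Schipper and Zhou (2024) expects level $k-1$ in every subgame, however it was reached. In our setting she takes the level-$k$ action of the stage game in every period. Strong level-$k$ thinkers are instead driven to the set
\[
A^*=\{a^1\}\cup\{(a_i^2,a_{-i}^1): i\in N\}.
\]

\begin{prop}\label{repeated}
Suppose that each player $i$ uses a strategy in $\bar L_i^{k_i}$, and let $k=\max_i k_i$. For every $T$ and every $\delta\in(0,1]$, the action profile lies outside $A^*$ in at most $k-1$ periods. For every $k$, the bound is attained in a two-player game with the uniform anchor.
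\end{prop}

Thus an equilibrium of the stage game can be played in more than $k-1$ periods only if it happens to belong to $A^*$.

\begin{ex}\label{sharp}\upshape
\textbf{(Abandoning the best equilibrium)} Consider two symmetric two-player games with the uniform anchor. The row player's payoffs are
\[
G:\ \begin{array}{c|ccc} &x&y&z\\ \hline x&3&3&3\\ y&4&0&0\\ z&0&4&4\end{array}
\qquad\qquad
G':\ \begin{array}{c|ccc} &x&y&z\\ \hline x&3&3&3\\ y&4&4&0\\ z&0&0&4\end{array}
\]
In both games, $a_i^1=x$ and $a_i^2=y$. A player who knows how her opponent will behave can earn the maximal payoff 4 in every period, and only by using stage best responses. By induction on the level, all strategies of a given level therefore act alike at the histories they reach. They best respond to the current action of the attributed level, and they play $x$ if that level is 0.

In $G$, the levels that are consistent with $t$ periods of $(z,z)$ are $2t+1,2t+2,\dots$. This follows by induction on $t$, because the first of these levels plays $x$ next, the second plays $y$, and all others play $z$. Hence two level-$k$ players play the strict equilibrium $(z,z)$ for exactly $\lfloor(k-1)/2\rfloor$ periods, provided the game lasts that long. If $k$ is even, they then play $(y,y)$ once. After that they play $(x,x)$, which is not an equilibrium, until the end. Backward level-3 thinkers play $(z,z)$ throughout.

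In $G'$, the levels that are consistent with $t$ periods of $(y,y)$ are $t+1,t+2,\dots$, since the first of them plays $x$ next and the others play $y$. Hence two level-$k$ players play $(y,y)\notin A^*$ for $k-1$ periods.
\end{ex}

\subsection{Higher versus Lower Levels}

Levels have no influence on $A^*$, but they can select among its elements. Let $n=2$ and $j\neq i$. In the profile $(a_i^1,a_j^2)$, we say that player $i$ \emph{leads} and player $j$ \emph{follows}. Player $i$'s payoffs from leading and from following are
\[
g_i=u_i(a_i^1,a_j^2)\qquad\text{and}\qquad f_i=u_i(a_i^2,a_j^1).
\]

\begin{prop}\label{deeper}
Let $n=2$ and $\delta=1$. There is a constant $C$, depending only on the stage game and $\alpha$, such that the following holds for all $T$, all $k_i>k_j$, and all strategies in $\bar L_i^{k_i}$ and $\bar L_j^{k_j}$.
\begin{itemize}
\item[(a)] If $f_i>g_i$, then $(a_i^2,a_j^1)$ is played in all but at most $Ck_i$ periods.
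\item[(b)] If $g_1>f_1$, $g_2>f_2$, and $k_j\ge2$, then $(a_i^1,a_j^2)$ is played in all but at most $Ck_i$ periods.
\end{itemize}
\end{prop}

The two parts cover every game in which the players rank these two profiles in strictly opposite ways. This includes all symmetric games with $\alpha_1=\alpha_2$ and all zero-sum games, provided $f_i\ne g_i$. In such games, long-run average payoffs between distinct levels of at least 2 depend only on who is deeper. The size of the gap is irrelevant.

In part (a), the deeper player gains from being taken for level 0. Part (b) is a war of attrition in which both imitate level 1, and level $k_j$ gives up after exactly $k_j-2$ periods when the game is long. A true level-1 player never gives up, which is why $k_j\ge2$ is needed.

\begin{ex}\label{pennies}\upshape
\textbf{(Even and odd)} Example 1 of Schipper and Zhou (2024) is the following game with the uniform anchor:
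\[
\begin{array}{c|cc} &L&R\\ \hline U&2,-1&-1,2\\ D&-1,1&1,-1\end{array}
\]
When it is played once, actions cycle with the level and depth need not help. For instance, a level-4 row player chooses $U$ and loses to a level-1 column player. Here $A^*=\{(U,R),(D,R)\}$, and $f_i>g_i$ for both players. So in the undiscounted repeated game the deeper player, in either role, wins all but boundedly many rounds, as Poe's schoolboy would expect.
\end{ex}

Part (b) cannot be extended to games in which both players want the deeper one to lead.

\begin{ex}\upshape
\textbf{(Agreement is not enough)} Consider the following game with the uniform anchor and $\delta=1$:
\[
\begin{array}{c|ccc} &L&M&R\\ \hline U&0,3&4,4&0,0\\ D&1,3&0,0&1,4\end{array}
\]
We have $a^1=(U,L)$, $a_1^2=D$, and $a_2^2=M$. Both players prefer $(U,M)$ to $(D,L)$. The level-3 column player opens with $R$, as this is his only way to earn 4 in every period against a trigger. His revealed level is then 3. By (\ref{rule}), he continues with a trigger whether he has seen $U$ or $D$. The level-4 row player therefore opens with $D$, her best response to $R$. If her actual opponent has level 2, this move makes him naive, and $(U,M)$ is never played.
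\end{ex}

\section{Cognitive Hierarchies in Repeated Games}\label{CH}

We keep the generic stage game and the distributions $\alpha_j$, and now allow $\delta\in[0,1]$.

\begin{defin}[Bayesian Hierarchy]
Level 0 of player $j$ plays $\alpha_j$ in every period. Level $k\ge1$ of player $i$ has, for each opponent $j$, a prior $\pi_{ij}^k$ on $\{0,\dots,k-1\}$ with $\pi_{ij}^k(0)>0$. She regards the opponents' levels as independent, knows the strategies of all lower levels, and updates by Bayes' rule. At every history she maximizes her expected continuation payoff, discounted to the current period. Ties are broken by a fixed order on $A_i$.
\end{defin}

With uniform $\alpha_j$ and priors obtained by truncating a population distribution, this is the model of Lin and Palfrey (2024), except that they break ties at random.

\subsection{Strong Level-$k$ Thinking versus Bayesian Hierarchies}

A Bayesian player can understand some opponents while treating others as level 0. This enlarges the set of profiles that can persist.

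\begin{defin}[Acyclic Profile]
An action profile $a$ is \emph{acyclic} if there are sets $J_i\subseteq N\setminus\{i\}$ with two properties. The directed graph with an arc from $i$ to each $j\in J_i$ has no cycle. Each $a_i$ is the best response when every $j\in J_i$ plays $a_j$ and every other opponent $j$ plays $\alpha_j$.
\end{defin}

\begin{prop}\label{hierarchy}
Fix the priors of a Bayesian hierarchy and a positive level for each player. There is a constant $C$, independent of $T$ and $\delta$, such that the action profile is acyclic in all but at most $C$ periods. Conversely, for every acyclic profile there are priors and positive levels under which it is played in every period, for all $T$ and $\delta$.
\end{prop}

One may read $J_i$ as the set of opponents to whom player $i$ pays attention. Long-run play is then explained by chains of at most $n$ best responses, however high the levels are. With two players, the acyclic profiles are exactly those in $A^*$. There is no conflict with the convergence to equilibrium in Kalai and Lehrer (1993). Their grain of truth condition may fail here, because two players cannot each be of lower level than the other.

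\subsection{The Role of Trembles}

Suppose now that positive levels choose \emph{intended} actions. With probability $\varepsilon$, independently across players and periods, an intended action is replaced by a draw from $\alpha_i$. Payoffs and strategies depend on realized actions, and all levels take the trembles into account. No level is ever ruled out, so a player can rebuild a reputation for being shallow and exploit it again. The next result determines the order of the frequency with which this can happen.

\begin{prop}\label{trembles}
Let $n=2$ and $\varepsilon\in(0,\frac12]$. Let $X$ be the number of periods in which the realized profile lies outside $A^*$.
\begin{itemize}
\item[(a)] Fix $\delta<1$, the priors, and a positive level for each player. There is a constant $C$, independent of $T$ and $\varepsilon$, such that
\[
\mathbb E X\le C\left(1+\frac{T}{\ln(1/\varepsilon)}\right).
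\]
\item[(b)] In the game of Example~\ref{pennies}, with $\delta=0$, uniform priors, a level-2 row player, and a level-3 column player,
\[
\mathbb E X\ge\frac{T-26}{6\ln(1/\varepsilon)}.
\]
\end{itemize}
\end{prop}

The logarithm has a simple source. One move that contradicts a level lowers its log-likelihood relative to level 0 by $\ln(1/\varepsilon)$, while each conforming move restores only a bounded amount.

\section{Closing Remarks}\label{closing}

A level is usually thought of as an ability that a player can exercise whenever she likes. Under strong level-$k$ thinking with observed actions, it is also a limit on the number of times she can go beyond level 2. The last clause of Definition~\ref{strong}, which Schipper and Zhou (2024) consider harmless for full-support anchors, ends up determining which profiles can persist in a long repeated game.

This matters for experiments. Subjects in repeated guessing games tend to move toward equilibrium (Nagel, 1995, Gill and Prowse, 2016). Our results suggest that a model of such lasting movement needs a further ingredient, such as an anchor that responds to history or levels that rise with experience. A responsive anchor changes what levels 1 and 2 do, but Proposition~\ref{budget} continues to apply. The game $G$ of Example~\ref{sharp} offers a direct test, since at every fixed level $k\geq3$ strong and backward level-$k$ thinking predict the same first move and different long-run play.

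Two cases remain open. We have not treated trembles with more than two players or without discounting. Nor do we know which forms of private monitoring, where proper subgames are absent, allow depth to last.

\appendix

\section*{Proofs}

\subsection*{Proof of Lemma~\ref{restart}}

A strategy reaches a history in $\Gamma_h$ if and only if it reaches $h$ and its restriction reaches that history. Hence the marginals of a belief system at the information sets in $\Gamma_h$ form a belief system of $\Gamma_h$. Also, a strategy that reaches $h$ is optimal at such an information set if and only if its restriction is optimal for the marginal. We further use a standard consequence of perfect recall: if $s_i$ and $s_{-i}$ each reach an information set of player $i$, then the play of $(s_i,s_{-i})$ passes through it. Let $\bar\beta_i$ be a belief system that justifies $s_i$ in Definition~\ref{strong}.

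\medskip\noindent (a) No level below $k$ has an opponents' profile that reaches $h$. So $\bar\beta_i$ equals the anchor throughout $\Gamma_h$, and $s_i|_h\in\bar L_i^1(\Gamma_h)$.

For the second claim, let $s_i'$ agree with $s_i$ outside $\Gamma_h$ and with a given member of $\bar L_i^1(\Gamma_h)$ inside. Then $s_i'$ reaches $h$ and is optimal at every information set in $\Gamma_h$ that it reaches. Let $I$ be an information set of player $i$ outside $\Gamma_h$ that is reached by $s_i'$, and hence by $s_i$.

The two strategies can yield different payoffs only against profiles $s_{-i}$ that reach one of $i$'s first information sets $I'$ in $\Gamma_h$. For distinct $I'$ these events are disjoint. If the event for $I'$ has positive probability under $\bar\beta_i(I)$, then some play passes through both $I$ and $I'$. So $I$ precedes $I'$, and the conditional belief is $\bar\beta_i(I')$. Both strategies reach $I'$ and are optimal there, so their conditional payoffs agree. Thus $s_i'$ does as well as $s_i$ at $I$, and $s_i'\in\bar L_i^k$.

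\medskip\noindent (b) Consider any $\ell<k$ such that a profile in $\bar L^\ell_{-i}$ reaches $h$. There is at least one such $\ell$, and each satisfies $\ell\le m_i(h)$. Apply (\ref{zero}) and part (a) to every opponent. It follows that the restrictions of the profiles in $\bar L_{-i}^\ell$ that reach $h$ form exactly the set $\bar L_{-i}^1(\Gamma_h)$.

Consequently, an information set $I$ of player $i$ in $\Gamma_h$ is reached by an opponents' profile of some level below $k$ if and only if it is reached by a profile in $\bar L^1_{-i}(\Gamma_h)$. In that case the marginal of $\bar\beta_i(I)$ is concentrated on $\bar L^1_{-i}(\Gamma_h)$. Otherwise it is the marginal of the anchor. These are the conditions for level 2 in $\Gamma_h$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{budget}}

We have $1\le m_i(h_0)\le\dots\le m_i(h_T)\le k$. Fix $t$ and put $m=m_i(h_t)$. Some $s_i\in\bar L_i^m$ reaches $h_t$, and hence $h_{t-1}$. If $m\le m_i(h_{t-1})+1$, then $\lambda_i(m,h_{t-1})\le m_i(h_{t-1})$. By Lemma~\ref{restart}, the restriction of $s_i$ to $\Gamma_{h_{t-1}}$ then has level 1 or 2, so the segment is not deep. Thus each deep segment raises $m_i$ by at least 2, which gives the bound.

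The bound is attained in the repetition of $G$ in Example~\ref{sharp}, where every period in which a player chooses $z$ is a deep segment for her. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{repeated}}

Along the play, $\bar m(h)=\max_i m_i(h)$ starts at 1, never falls, and never exceeds $k$. So it rises in at most $k-1$ periods.

Consider a period, starting at $h$, in which it does not rise. Each player's actual action is then prescribed by a strategy that reaches $h$ and has level at most $\bar m(h)$. Choose $i$ with $m_i(h)=\bar m(h)$. By (\ref{zero}) and (\ref{rule}), every $j\ne i$ plays $a_j^1$. By (\ref{rule}), player $i$ plays $a_i^1$ or $a_i^2$. So the profile is in $A^*$.

The bound is attained in the repetition of $G'$ in Example~\ref{sharp}. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{deeper}}

Normalize stage payoffs to lie in $[0,1]$, and put $k=k_i$. Let $\tau=\tau(h)$ be the number of periods left at $h$, including the current one. For a player $p$, let $V_p(h)$ be the set of levels in $\{1,\dots,k\}$ at which she has a strategy that reaches $h$.

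Call a period \emph{quiet} if neither $V_1$ nor $V_2$ shrinks in it. Along any play, at most $2k$ periods are not quiet. In a quiet period starting at $h$, every level in $V_p(h)$ has a strategy that reaches $h$ and prescribes $p$'s actual action. Note also that player $p$ earns at most $f_p$ in a period in which her opponent takes his level-1 action.

\medskip\noindent\textbf{Part (a).} Consider a quiet period of the actual play, starting at $h$. If $m_j(h)<m_i(h)$, then by (\ref{rule}) level $m_j(h)$ of player $j$ plays $a_j^1$ and level $m_i(h)$ of player $i$ plays $a_i^2$. The profile is as claimed.

Suppose that $m_i(h)\le m_j(h)$. Level $m_i(h)$ of player $i$ is naive, so her actual action is $a_i^1$. Let $r$ be the least element of $V_i(h)$ above $m_j(h)$. It exists because $k_i>k_j\ge m_j(h)$. Put $\ell=\lambda_i(r,h)$, so that $\ell\in V_j(h)$ and $\ell<r$. By the choice of $r$, we have $\lambda_j(\ell,h)\le m_j(h)$. There are two cases.

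If $\lambda_j(\ell,h)=0$, then level $\ell$ of player $j$ is naive, and level $r$ of player $i$ responds with $a_i^2$. As the period is quiet, the profile is again $(a_i^2,a_j^1)$.

Otherwise, level $r$ of player $i$ is certain that she faces a trigger. As the period is quiet, it is optimal for her to begin with $a_i^1$. Let $d=\max_{a_i\ne a_i^1}u_i(a_i,a_j^2)$. If she first departs from $a_i^1$ after $t$ periods, her best total is $tg_i+d+(\tau-t-1)f_i$, which strictly decreases in $t$. If she never departs, she gets $\tau g_i$. So beginning with $a_i^1$ can be optimal only if $\tau g_i\ge d+(\tau-1)f_i$. This implies $\tau\le1+1/(f_i-g_i)$.

In total, there are at most $2k+1+1/(f_i-g_i)$ exceptional periods.

\medskip\noindent\textbf{Part (b).} Let $p$ denote either player and $o$ the other. We have $a_o^2\ne a_o^1$, since otherwise $g_p\le f_p$. Put
\[
\gamma=\min_p\,(g_p-f_p),\qquad H_1=\frac{2k+1}{\gamma},\qquad H_2=\frac{2k+1+H_1}{\gamma}.
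\]

\noindent\emph{Step 1. Let $m=m_p(h)\le m_o(h)$, and let $s_o\in\bar L_o^\ell$ reach $h$, where $m<\ell\le k$. By playing $a_p^1$ from $h$ on, player $p$ earns at least $\tau g_p-2k$ against $s_o$.}

Level $m$ of player $p$ is naive from $h$ on, so her revealed level stays at $m$. It suffices to show that $o$ plays $a_o^2$ in every quiet period. Let such a period start at $h'$. Let $r$ be the least element of $V_o(h')$ above $m$, which exists because $\ell\in V_o(h')$. Put $r'=\lambda_o(r,h')\ge m$.

If $r'\le m_o(h')$, then level $r$ plays $a_o^2$ by (\ref{rule}), as required. Otherwise $m\le m_o(h')<r'<r$. By the choice of $r$, the only element of $V_o(h')$ below $r'$ is then $m$. So $\lambda_p(r',h')=m$, and level $r'$ of player $p$ plays $a_p^2\ne a_p^1$ by (\ref{rule}). This is impossible in a quiet period.

\medskip\noindent\emph{Step 2. If $m_p(h)<m_o(h)$, then every strategy of $p$ that has level at most $k$ and reaches $h$ plays $a_p^1$ as long as more than $H_1$ periods are left, whatever $o$ does.}

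Playing $a_p^1$ leaves $m_p$ unchanged and so preserves $m_p<m_o$. It is therefore enough to consider the action at $h$, with $\tau>H_1$. Suppose that $r\le k$ is the least level with a strategy that reaches $h$ and takes another action there. This strategy is not naive, so $\ell=\lambda_p(r,h)\ge m_o(h)>m_p(h)$.

After the other action, $p$'s revealed level is at least $r>\ell$. So every level-$\ell$ opponent is naive from then on, and $p$ expects at most $1+\tau f_p$. By Step 1 she could expect at least $\tau g_p-2k$. This is larger, since $\tau\gamma>2k+1$, and we have a contradiction.

\medskip\noindent\emph{Step 3. Suppose that $T>H_2+k$, and let $h^t$ consist of $t$ repetitions of $a^1$. For $0\le t\le k_j-2$, we have $V_1(h^t)=V_2(h^t)=\{1\}\cup\{t+2,\dots,k\}$. Among the strategies that reach $h^t$, those of level $t+2$ are triggers from $h^t$ on, and those of the other levels in this set take the level-1 action at $h^t$.}

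The description of the sets holds for $t=0$, and the description of behavior at $h^t$ implies that of the sets at $h^{t+1}$. So assume that the sets at $h^t$ are as stated. Level 1 is naive. Level $t+2$ attributes level 1 and is a trigger by (\ref{rule}).

Suppose that $r\in\{t+3,\dots,k\}$ is the least level in this range at which some player $p$ has a strategy that reaches $h^t$ and departs from $a_p^1$ there. She attributes level $r-1\ge2$ to her opponent. By Step 1 she could expect at least $\tau g_p-2k$. We bound her payoff from departing.

If $r-1=t+2$, the departure raises her revealed level to at least $t+2$. The opponent is naive from then on, and she expects at most $1+\tau f_p$. If $r-1>t+2$, the opponent plays $a_o^1$ at $h^t$ by the choice of $r$. Then $m_o=1<m_p$ at the next history, and by Step 2 she expects at most $1+\tau f_p+H_1$. Both bounds are below $\tau g_p-2k$, because $\tau>H_2$. This contradiction proves the step.

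\medskip
If $T\le H_2+k$, part (b) holds trivially for a suitable $C$. Otherwise, by Step 3, the actual play reaches $h^{k_j-2}$. There player $j$ starts a trigger and player $i$ plays $a_i^1$, so that $m_i=1<m_j$ afterwards. By Step 2, the profile remains $(a_i^1,a_j^2)$ until at most $H_1$ periods are left. There are at most $k_j-2+H_1$ exceptional periods. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{hierarchy}}

Let $K$ be the highest of the true levels. Let $\Lambda_j^\ell(h)$ be the likelihood of $j$'s actions along $h$ under level $\ell$, divided by their likelihood under level 0. The posterior of level $k$ of player $i$ is independent across opponents, and its weight on level $\ell$ of player $j$ is proportional to $\pi_{ij}^k(\ell)\Lambda_j^\ell(h)$. Put $\bar\alpha=\max_{j,a_j}\alpha_j(a_j)<1$.

Say that a level $\ell\in\{1,\dots,K\}$ \emph{survives} at $h$ if its strategy reaches $h$. After $t$ periods, $\Lambda_j^\ell\ge\bar\alpha^{-t}$ if it survives, and $\Lambda_j^\ell=0$ if it does not. In this proof, $m_i(h)$ denotes the least surviving level of player $i$. In all but at most $nK$ periods, every surviving level of every player takes that player's actual action. Consider such a period. Let it start at a history $h$ of length $t$, and let $a$ be the actual profile. Fix $i$ and put $m=m_i(h)$.

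We claim that the behavior after $h$ of any level $\ell<m$ of any $j\ne i$ does not depend on $i$'s actions after $h$. The proof is by induction on $\ell$, the case $\ell=0$ being clear. From $h$ on, level $\ell\geq1$ of player $j$ is certain that $i$ has level 0. By the induction hypothesis, the lower levels of the remaining players do not react to $i$'s actions. So at two histories that differ only in $i$'s actions after $h$, player $j$ has the same posterior and the same continuation problem. The fixed tie-breaking order selects the same action at both, which proves the claim.

Level $m$ of player $i$ thus believes that her actions affect neither her opponents' behavior nor what she learns about them. She therefore takes a best response to her forecast for the current period.

Let $J_i$ be the set of opponents $j$ such that $\pi_{ij}^m$ gives positive weight to a surviving level. If $j\in J_i$, then $m_j(h)<m_i(h)$, so the resulting graph has no cycle. For $j\notin J_i$, her forecast is exactly $\alpha_j$. For $j\in J_i$, it gives $a_j$ probability at least $1-c\,\bar\alpha^{t}$, where $1/c$ is the least positive prior weight used by levels up to $K$. By genericity, there is a $t_0$, independent of $T$ and $\delta$, such that for $t\ge t_0$ she takes the best response to $a_j$ for $j\in J_i$ and $\alpha_j$ for $j\notin J_i$. Her action is $a_i$, because level $m$ survives. Hence $a$ is acyclic, and $C=nK+t_0$ works.

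For the converse, let $a$ be acyclic with sets $J_i$. Choose true levels such that $k_j<k_i$ whenever $j\in J_i$. For $j\in J_i$, let $\pi_{ij}^{k_i}$ put weight $1-\eta$ on $k_j$ and weight $\eta$ on 0. Let every other prior be concentrated on 0.

By induction on $k_i$, player $i$ at her true level best responds to her current forecast, and her action depends only on the past actions of players with lower true levels. Indeed, the positive levels she considers possible are the true levels of such players, and these do not react to her. Along the actual play, her posterior on the true level of each $j\in J_i$ never falls below $1-\eta$. For small $\eta$, genericity and another induction on $k_i$ show that she plays $a_i$ in every period. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{trembles}}

\textbf{Part (a).} Normalize stage payoffs to lie in $[0,1]$. Define $K$, $\bar\alpha$, $c$, and $\Lambda_i^\ell$ as in the previous proof, now for realized actions. If the realized action differs from the one that level $\ell\geq1$ intends, then $\Lambda_i^\ell$ is multiplied by $\varepsilon$. If both equal $a_i$, it is multiplied by
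\[
\frac{1-\varepsilon}{\alpha_i(a_i)}+\varepsilon\in[\rho,Q],\qquad\text{where}\quad \rho=\frac{1+1/\bar\alpha}{2}>1,\quad Q=\max_{j,a_j}\frac1{\alpha_j(a_j)}.
\]

Let $\gamma>0$ be the least loss of either player $i$ from not best responding to $\alpha_j$ or to $a_j^1$. Choose $\eta,\zeta\in(0,1)$, an integer $t_1\ge1$, and then $\kappa>1$, such that
\[
(1-\eta)\frac\gamma2>\frac{\eta}{1-\delta},\qquad
(1-\zeta)\gamma-\zeta\ge\frac\gamma2,\qquad
\frac{\delta^{t_1}}{1-\delta}<\frac\gamma4,
\]
\[
\frac{cQ^{t_1}}{\kappa}\le\eta,\qquad \frac c\kappa\le\frac\zeta2.
\]
None of these numbers depends on $T$ or $\varepsilon$. We may assume that $\varepsilon\le\zeta/2$, since otherwise the bound holds for any $C\ge\ln(2/\zeta)$.

Call a level in $\{1,\dots,K\}$ \emph{discredited} if its ratio $\Lambda$ is at most $1/\kappa$, and \emph{credible} if it is at least $\kappa$. Call a period \emph{calm} if two conditions hold. Neither true level is discredited at its start. Every level of either player that is not discredited at its start is credible and intends the action that is realized.

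\medskip\noindent\emph{Step 1. The expected number of periods that are not calm satisfies the stated bound.}

Fix a player and a level. A \emph{miss} is a period in which this level is not discredited and does not intend the realized action. Suppose that there are $b\ge1$ misses. Just before the last one, $1/\kappa<\Lambda\le Q^T\varepsilon^{b-1}$. Hence
\[
b\le 1+\frac{T\ln Q+\ln\kappa}{\ln(1/\varepsilon)}.
\]
The misses divide the other periods into at most $b+1$ stretches. Within a stretch, once the level is not discredited, $\Lambda$ grows by a factor of at least $\rho$ per period. So the level is neither discredited nor credible in at most $1+2\ln\kappa/\ln\rho$ periods of each stretch. Summing over the $2K$ levels and using $\ln(1/\varepsilon)\ge\ln2$ gives a bound of the required form on the failures of the second condition, along every play.

Next consider the true level of player $i$. Given the history, her realized action has a law $q$ that puts weight $1-\varepsilon$ on the intended action and weight $\varepsilon$ on $\alpha_i$. In one period, $\Lambda^{-1/2}$ is multiplied by a factor with conditional mean $\sum_{a_i}\sqrt{q(a_i)\alpha_i(a_i)}$. For all $\varepsilon\in[0,\frac12]$ we have $q\ne\alpha_i$. By the Cauchy--Schwarz inequality and compactness, this mean is at most some $\theta<1$ that does not depend on $\varepsilon$. By Markov's inequality, the true level is discredited after $t$ periods with probability at most $\theta^t$. So the first condition fails in at most $2/(1-\theta)$ periods in expectation.

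\medskip\noindent\emph{Step 2. A positive level of player $i$ whose posterior on level 0 is at least $1-\eta$ intends $a_i^1$.}

Compare a continuation strategy that intends something else now with the one that always intends $a_i^1$. Against level 0, the former loses at least $(1-\varepsilon)\gamma\ge\gamma/2$. Against any other level, it gains at most $1/(1-\delta)$. By the choice of $\eta$, it is not optimal.

In particular, a level intends $a_i^1$ whenever all positive levels in the support of its prior have $\Lambda\le Q^{t_1}/\kappa$. Their total posterior weight is then at most $cQ^{t_1}/\kappa\le\eta$.

\medskip\noindent\emph{Step 3. In a calm period, the realized profile is in $A^*$.}

Let $d_i$ be the least level of player $i$ that is not discredited. It intends $i$'s realized action. Without loss of generality, let $d_1\le d_2$. All positive levels of player 2 below $d_1$ are discredited. By Step 2, player 1's realized action is $a_1^1$.

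If the prior of level $d_2$ of player 2 gives no weight to any credible level, then he intends $a_2^1$ by Step 2. Suppose that it does give weight to one. His posterior on the credible levels is then at least $1-c/\kappa$, and they all intend $a_1^1$. So he expects $a_1^1$ to be realized with probability at least $1-\zeta$.

Consider the next $t_1$ periods, including the current one, or all remaining periods if there are fewer. Whatever happens, all positive levels of player 2 below $d_2$ have $\Lambda\le Q^{t_1}/\kappa$ in these periods. By Step 2, all positive levels of player 1 below $d_2$ intend $a_1^1$ throughout them. So level $d_2$ believes that his own actions affect neither player 1's actions nor his forecasts in these periods.

Suppose that he intends an action other than $a_2^2$. Let him instead intend $a_2^2$ now and a best response to his current forecast thereafter. He gains at least $(1-\varepsilon)\big((1-\zeta)\gamma-\zeta\big)\ge\gamma/4$ now. He loses nothing in expectation in the next $t_1-1$ periods, and less than $\gamma/4$ afterwards. This contradicts optimality. So he intends $a_2^2$, and the realized profile is in $A^*$.

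\medskip\noindent\textbf{Part (b).} Here $X$ is the number of periods in which $L$ is realized. The row player intends $D$ if she gives $R$ a probability above $3/5$. The column player intends $L$ if he gives $D$ a probability above $3/5$.

Level 1 of the column player always intends $R$. Its ratio $\Lambda$ is multiplied by $2-\varepsilon\ge3/2$ after $R$ and by $\varepsilon$ after $L$. So $\Lambda\ge(3/2)^t(2\varepsilon/3)^X$ after $t$ periods. This is at least 1 once $t\ge\mu X$, where
\[
\mu=1+\frac{\ln(1/\varepsilon)}{\ln(3/2)}.
\]
When $\Lambda\ge1$, the level-2 row player gives $R$ a probability of at least $\frac12\cdot\frac12+\frac12\cdot\frac34>\frac35$. Hence she intends $D$ in at least $T-\mu X-1$ periods.

Let $P$ be the true law of the play, and let $P'$ be the law according to the level-3 column player. He gives prior weight $1/3$ to the true level. So $P'\ge P/3$, and the relative entropy of $P$ with respect to $P'$ is at most $\ln3$. By the chain rule, this relative entropy is the expected sum, over periods, of the relative entropies of the law of the row player's action with respect to his forecast.

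If she intends $D$ and he does not intend $L$, then $D$ has true probability at least $3/4$ and forecast probability at most $3/5$. By Pinsker's inequality, such a period contributes at least $2(3/20)^2$. The expected number of such periods is therefore at most $(200/9)\ln3<25$.

An intended $L$ is realized with probability at least $3/4$. Consequently,
\[
\mathbb EX\ge\tfrac34\,(T-\mu\,\mathbb EX-26),\qquad\text{that is,}\qquad \mathbb EX\ge\frac{T-26}{\mu+4/3}.
\]
For $\varepsilon\le1/2$ we have $\mu+4/3\le6\ln(1/\varepsilon)$. This proves the claim for $T\ge26$, and it is trivial for smaller $T$. \hfill$\Box$

\end{document}
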